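# The High-Accuracy Cost of Removing Skip Connections from Almost Every Deep Tanh or SiLU ResNet

Claude

*Autonomous unpublished manuscript*

## Abstract

A ResNet with $L$ blocks, $N$ neurons per block and a $Q$-dimensional shortcut can be approximated arbitrarily well by a feedforward network (FNN) that copies the shortcut through every layer. This takes $(Q+N)L$ neurons. Can any FNN do substantially better? We answer this question for exp-rational activations, which include sigmoid, tanh, SiLU, Mish and the tanh form of GELU, but not ReLU. Suppose $Q\ge 2$ and $L\ge 256\lceil (Q-1)/N\rceil^2$. For almost every choice of the ResNet's weights there is an $\varepsilon>0$ such that every FNN with the same activation and $L^1$ error at most $\varepsilon$ has at least $(Q+N)L/5$ neurons. The FNN may have any depth, widths and real weights. For fixed $N$, the optimal count is $(1+o(1))QL$ as $Q\to\infty$ and $L/Q^2\to\infty$. The bounds hold in every input dimension, including dimension one. They also hold for a sparse ResNet with five tunable weights per neuron, for which skip connections save a factor $\Theta(Q)$ in tunable weights when $N$ is fixed. Consequently, a Baire-typical continuous function has a sequence of accuracies at which ResNets need at most $W$ weights and FNNs need $\Omega(W^{3/2})$. The proof combines Ax's transcendence theorem with transseries. It gives no explicit value for $\varepsilon$.

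## 1. Introduction

Skip connections were introduced to make deep networks trainable (He et al., 2016). They may also make networks smaller. A ResNet keeps its state from one block to the next at no cost, whereas an FNN spends a neuron in every layer on each number that it keeps.

Liu et al. (2024) develop this view for ReLU ResNets with bottleneck blocks, in which a constant number of neurons act on a shortcut of dimension $Q=d+\mathcal O(1)$. They report a factor $d$ saving in tunable weights over known FNN constructions and attribute it to the cost of copying. As they point out, this compares two upper bounds. They leave open both lower bounds in terms of $d$ and the trade-off between $Q$, $N$ and $L$. The question underneath is: *must an FNN pay for copying the shortcut, or can it reach the same function in a cheaper way?*

There are several candidates for a cheaper way. An FNN could discard the shortcut and recompute it later. It could hide many coordinates in one number, such as $z_1+\delta z_2+\delta^2z_3$, and let its weights diverge as $\delta\to0$. It could also use a computation unrelated to the ResNet. Geometric bottleneck arguments do not exclude these options when $d=1$, because the entire shortcut is then a function of one number.

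We show that, for exp-rational activations such as tanh and SiLU, none of these options improves the order of the cost for a generic deep ResNet at sufficiently high accuracy. Our **contributions**, all for this class of activations, are as follows.

▷ In Sec. 3, we prove that for almost every ResNet, each sufficiently accurate FNN has at least
$$\max\{NL,\ (Q-1)(L-8r\sqrt L)\},\qquad r=\lceil (Q-1)/N\rceil,$$
neurons. The bound survives if every layer may read the input and perform arbitrary semialgebraic operations for free.

▷ The same theorem constrains the trade-off between $Q$, $N$ and $L$. To approximate a generic ResNet arbitrarily well at a fixed size, another ResNet needs at least as many blocks and neurons. If its shortcut has two fewer coordinates and $L\ge256r^2$, it needs $\Omega(L^2/r^2)$ neurons.

▷ In Sec. 4, we match the lower bound when $L\ge 256r^2$. This gives a factor $\Theta(Q)$ separation in tunable weights for sparse bottleneck ResNets. It also gives a polynomial separation, along a sequence of accuracies, for a typical continuous function.

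**Table 1.** Results on replacing a ResNet by a network without skip connections.

| Paper | Activation of the ResNet | Requirement | Conclusion |
|---|---|---|---|
| Liu et al. (2024), Prop. 1 | ReLU | Equality on the cube | Width $Q+N$ and depth $2L$ suffice |
| Mijoski & Karbevski (2026) | ReLU, GELU, ReLU², gated units | Equality at the same width | Impossible, or possible only on a null set of weights |
| This paper, Theorem 4 | Exp-rational | Sufficiently small $L^1$ error, any widths and depth | $\Theta((Q+N)L)$ neurons for almost all weights, if $L\ge256r^2$ |

### 1.1. Related Work

**Approximation by ResNets.** Lin & Jegelka (2018) prove universality with one ReLU neuron per block. Liu et al. (2024) obtain order-optimal rates with blocks of constant width, and Zhou et al. (2026) study the smallest shortcut dimension that permits universality. These results do not bound the size of an FNN that approximates a given ResNet.

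**Separations due to skip connections.** The closest work is that of Mijoski & Karbevski (2026), summarized in Table 1. Ren & Lim (2026) give topological advantages of ResNets at a fixed width, and Kong et al. (2025) show that skip connections strengthen Heaviside networks. Our bound concerns total size and leaves the shape of the FNN free. For ReLU networks, Vardi et al. (2022) compress a wide layer into a few numbers by bit encoding. The size of their network grows with $\log(1/\varepsilon)$, whereas we study the size that suffices for all $\varepsilon$.

**Identifiability.** Under nondegeneracy assumptions, a tanh network is determined by its function up to symmetries (Fefferman, 1994; Vlačić & Bölcskei, 2021). Such theorems do not give approximation lower bounds, since networks of a fixed size need not form a closed set (Petersen et al., 2021). The distinction matters here: even the standard way of copying a number with a smooth activation is a limit of networks with diverging weights (Kidger & Lyons, 2020).

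**Sources of the method.** Summing memory over time is the cumulative measure used for memory-hard functions in the random oracle model (Alwen & Serbinenko, 2015). Dividing a computation into segments that must either remember or recompute goes back to Borodin & Cook (1982). Bounding communication by the rank of a mixed Hessian is due to Abelson (1980). Grigoriev et al. (1995) use differential algebra for lower bounds on computations with exponentials and logarithms. We rely on theorems of Ax (1971), Wilkie (1996), van den Dries et al. (1997) and Kirby (2010), which are stated in Appendix A.

## 2. Mathematical Modeling and Proof Ideas

### 2.1. Mathematical modeling of ResNet

An activation is **exp-rational** if
$$\sigma(t)=\rho\big(t,e^{h(t)}\big),$$
where $h$ is a nonconstant real polynomial and $\rho$ is a real rational function that depends on its second variable. We require the denominator of $\rho$ to have no zero on the curve $(t,e^{h(t)})$. Sigmoid, tanh, SiLU and Mish have this form with $h$ linear. The tanh form of GELU has it with $h$ cubic.

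We use the architecture $\mathcal{RN}(Q,N,L)$ of Liu et al. (2024) with activation $\sigma$. Number the neurons $u=1,\dots,NL$, so that neuron $u$ lies in block $\lceil u/N\rceil$. For $x\in[0,1]^d$,
$$z^{[0]}=\mathcal A(x),\qquad z^{[b]}=z^{[b-1]}+\sum_{u\text{ in block }b}v_u\,\sigma(p_u),\qquad p_u=\langle w_u,z^{[b-1]}\rangle+\beta_u. \tag{1}$$
The output is $R(x)=\mathcal L(z^{[L]})$. The maps $\mathcal A:\mathbb R^d\to\mathbb R^Q$ and $\mathcal L:\mathbb R^Q\to\mathbb R$ are affine. **Tunable weights** are the nonzero weights and biases.

A **pattern** $\mathcal S$ is a set of weight positions that are allowed to be nonzero. We write $R_\theta$ for the ResNet with weights $\theta\in\mathbb R^{\mathcal S}$. Throughout,
$$Q\ge2,\qquad q=Q-1,\qquad r=\lceil q/N\rceil .$$
Index the shortcut coordinates by $0,1,\dots,q$, and let $j(u)\in\{1,\dots,q\}$ be congruent to $u$ modulo $q$. In the **cyclic pattern**:

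- the input $x_1$ is written to coordinate $0$, and the output reads coordinate $0$;
- neuron $u$ has a bias, and it reads from and writes to coordinates $0$ and $j(u)$.

This pattern has $5NL+2$ positions. Our results cover every pattern that contains it, and in particular the fully dense ResNet.

### 2.2. Problem statement

An FNN alternates affine maps with coordinatewise activations, and each layer reads only the preceding layer. We ask for the least number of neurons, or of tunable weights, with which FNNs approximate a given ResNet arbitrarily well.

We prove the lower bound in a stronger model. A **layered program** of depth $L'$ and parameter vector $\varphi$ starts from an empty state $y_0$ and computes
$$\lambda_t=H_t(y_{t-1},x,\varphi)\in\mathbb R^{k_t},\qquad y_t=G_t(y_{t-1},e^{\lambda_t},x,\varphi)\in\mathbb R^{n_t},\qquad t=1,\dots,L'. \tag{2}$$
Its output is $\Phi_\varphi(x)=G_{L'+1}(y_{L'},x,\varphi)$. The exponential acts coordinatewise, and the $H_t$ and $G_t$ are arbitrary semialgebraic maps. Thus layer $t$ evaluates $k_t$ exponentials and stores $n_t$ numbers. We call the entries of $\lambda_t$ the **exponents** of layer $t$.

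An FNN with widths $n_t$ and exp-rational or ReLU neurons is a layered program with $k_t\le n_t$. A ResNet in $\mathcal{RN}(Q',N',L')$ is one with $n_t=Q'$ and $k_t=N'$. Products, normalization, weight sharing and access to the input are free.

A program **reaches** $R$ if $\inf_\varphi\|\Phi_\varphi-R\|_{L^1([0,1]^d)}=0$. The infimum need not be attained, and $\varphi$ is unbounded.

### 2.3. Proof Ideas and Novelty

**The exponential as an oracle.** Imagine changing the value of the exponential at one neuron of the ResNet while leaving the other evaluations alone. A program that never evaluates that exponential should not notice. Ax's theorem makes an infinitesimal version of this thought experiment rigorous. There are derivations of $\mathbb R$ that violate the chain rule for the exponential by prescribed amounts, subject only to rational linear relations among the exponents.

**Diverging weights.** We replace a sequence of increasingly accurate programs by one program with transseries parameters and infinitesimal error. The main step, Lemma 9, extends the above derivations to transseries so that infinitesimals remain infinitesimal. Approximation then respects the thought experiment, however the weights diverge.

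**Remembering or recomputing.** The program must acquire the ResNet's exponents block by block (Lemma 10). Perturbations of old neurons interact with perturbations of upcoming neurons through $q$ shortcut coordinates. This interaction can pass through a layer storing fewer than $q$ numbers only if the following layers evaluate many exponentials (Lemma 11). In a deep ResNet this costs as much as copying.

## 3. Lower Bounds on the Cost of Removing Skip Connections

The main theorem is proved in Appendix B.

**Theorem 1.** *Let $\sigma$ be exp-rational, let $d,N,L\ge1$ and $Q\ge2$, and let $\mathcal S$ contain the cyclic pattern. For Lebesgue-almost every $\theta\in\mathbb R^{\mathcal S}$, every layered program that reaches $R_\theta$ satisfies the following.*

*(i) $L'\ge L$ and $\sum_t k_t\ge NL$.*

*(ii) $\sum_t\max\{n_t,k_t\}\ge (Q-1)(L-8r\sqrt L)$.*

*(iii) If $L\ge256r^2$ and $n_t\le Q'$ for all $t$, then*
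$$\sum_t k_t\ge \frac{(Q-1-Q')L^2}{48r^2}.$$

There are finitely many FNN architectures below any given size. Theorem 1 therefore yields a positive error threshold, as shown in Appendix C.

**Corollary 2.** *Under the assumptions of Theorem 1, for almost every $\theta$ there is an $\varepsilon(\theta)>0$ with the following property. Every FNN $\Phi$ with activation $\sigma$ and $\|\Phi-R_\theta\|_{L^1}\le\varepsilon(\theta)$ has at least*
$$B=\max\{NL,\ (Q-1)(L-8r\sqrt L)\}$$
*neurons and at least $B$ tunable weights.*

**Where the saving comes from.** The bound does not involve $d$, and the program receives $x$ in every layer. The cost arises from keeping intermediate results. It is governed by the dimension of the shortcut, even when the input is a single number.

**Trade-off between $Q$, $N$ and $L$.** Suppose $\mathcal{RN}(Q',N',L')$ reaches a generic member of $\mathcal{RN}(Q,N,L)$. By (i), no increase in $Q'$ or $N'$ saves a single block. By (iii), taking $Q'\le Q-2$ forces $N'L'$ to grow at least quadratically in $L$ when $Q$ and $N$ are fixed.

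**The error threshold.** The threshold must depend on $\theta$, since a ResNet with small vectors $v_u$ is close to an affine map. As in the width separation of Lu et al. (2017), the statement asserts that a threshold exists and gives no bound on its size.

## 4. Matching Upper Bounds and Consequences

The proofs for this section are in Appendix C.

### 4.1. Approximating a Generic ResNet

The upper bound adapts Proposition 1 of Liu et al. (2024) using the approximate identity neurons of Kidger & Lyons (2020).

**Proposition 3.** *Let $\sigma$ be exp-rational, and let $R\in\mathcal{RN}(Q,N,L)$ have $W$ tunable weights. Then $R$ is a uniform limit on $[0,1]^d$ of FNNs with activation $\sigma$, depth $L$ and width $Q+N$. For fixed $N$, these FNNs have $\mathcal O(W+QL)$ tunable weights.*

Let $U_{\rm FNN}(R)$ be the least number of neurons with which FNNs with activation $\sigma$ achieve every positive $L^1$ error. Define $W_{\rm FNN}(R)$ in the same way for tunable weights.

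**Theorem 4.** *Let $\sigma$ be exp-rational, let $Q\ge2$ and $L\ge256r^2$, and let $\mathcal S$ contain the cyclic pattern. In every input dimension and for almost every $\theta\in\mathbb R^{\mathcal S}$,*
$$\tfrac15(Q+N)L\le U_{\rm FNN}(R_\theta)\le(Q+N)L .$$
*For fixed $N$, we have in addition:*

*(i) $U_{\rm FNN}(R_\theta)=(1+o(1))QL$ as $Q\to\infty$ and $L/Q^2\to\infty$;*

*(ii) if $\mathcal S$ is the cyclic pattern, then $R_\theta$ has $5NL+2$ tunable weights, whereas $W_{\rm FNN}(R_\theta)=\Theta(QL)$.*

For $Q=d+\mathcal O(1)$, part (ii) gives a factor $d$ saving against all FNNs with the same activation. For $Q$ proportional to $\sqrt L$, the saving is polynomial in the size of the ResNet, with $d$ fixed.

### 4.2. Approximating a Typical Continuous Function

The separation extends to targets that are not themselves ResNets.

**Theorem 5.** *Let $\sigma$ be exp-rational and $d\ge1$. There is a dense $G_\delta$ subset of $C([0,1]^d)$ each of whose members $f$ admits sequences $\varepsilon_k\to0$ and $W_k\to\infty$ such that:*

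*(i) a ResNet with activation $\sigma$, one neuron per block and at most $W_k$ tunable weights approximates $f$ uniformly within $\varepsilon_k$;*

*(ii) every FNN with activation $\sigma$ that approximates $f$ within $\varepsilon_k$ in $L^1$ has at least $W_k^{3/2}/1000$ tunable weights.*

## 5. Conclusion

For almost every sufficiently deep ResNet with an exp-rational activation, copying the shortcut is an order-optimal way to remove skip connections at high accuracy. For sparse bottleneck ResNets, this makes the saving in tunable weights proportional to the shortcut dimension, even for functions of one variable.

Three questions are left open. The first is an explicit bound on $\varepsilon(\theta)$ for typical weights. The second is the correct cost when $L$ is much smaller than $(Q/N)^2$. The third is a corresponding separation in fixed input dimension for ReLU ResNets, to which our transcendence argument does not apply.

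## A. Preliminaries

### A.1. The real exponential field

Let $\mathbb R_{\exp}$ be the ordered field of reals with the exponential function. A derivation of a field is an additive map satisfying the product rule. No continuity is assumed.

**Fact 1** (Wilkie, 1996). The structure $\mathbb R_{\exp}$ is o-minimal. In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

**Fact 2** (Kirby, 2010, Theorem 1.1, with the countability of exponential-algebraic closure in $\mathbb R$). Let $C_0\subset\mathbb R$ be countable. For all but countably many $x\in\mathbb R$, there is a derivation $\partial:\mathbb R\to\mathbb R$ that vanishes on $C_0$ and satisfies $\partial x=1$ and $\partial e^c=e^c\partial c$ for every $c\in\mathbb R$.

**Fact 3** (Ax, 1971; Rosenlicht, 1976, Proposition 4). Let $C\subset F$ be fields of characteristic zero, and let $\kappa_1,\dots,\kappa_n\in C$ be linearly independent over $\mathbb Q$. Suppose that $\sum_k\kappa_k\,dU_k/U_k+dV=0$ in the space $\Omega_{F/C}$ of Kähler differentials, where $U_k\in F^\times$ and $V\in F$. Then every $U_k$ is algebraic over $C$.

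We need the following form of Ax's theorem and include his argument.

**Lemma 6.** *Let $\partial$ and $x$ be as in Fact 2, and put $C=\ker\partial$. Let $\chi:\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear and zero on $C$. There is a derivation $D:\mathbb R\to\mathbb R$ that vanishes on $C(x)$ and satisfies*
$$De^c=e^c\big(Dc+\chi(c)\big)\qquad\text{for all }c\in\mathbb R.$$

*Proof.* In $\Omega_{\mathbb R/C}$ put $\omega_c=de^c/e^c-dc$. This expression is $\mathbb Q$-linear in $c$. It vanishes for $c\in C$, because then $e^c\in C$.

Let $(c_i)$ be a $\mathbb Q$-basis of $\mathbb R$ modulo $C$. We claim that the $\omega_{c_i}$ are linearly independent over $\mathbb R$. Otherwise take a shortest relation $\sum\gamma_i\omega_{c_i}=0$, with one coefficient equal to $1$. The Lie derivative $a\,db\mapsto(\partial a)\,db+a\,d(\partial b)$ annihilates each $\omega_c$. Applying it gives a shorter relation, so all $\gamma_i$ lie in $C$.

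Write $\gamma_i=\sum_k n_{ik}\kappa_k$ with integers $n_{ik}$ and $\mathbb Q$-independent $\kappa_k\in C$. By Fact 3, each $\exp(\sum_i n_{ik}c_i)$ is algebraic over $C$, and so is annihilated by $\partial$. Hence $\sum_i n_{ik}c_i\in C$ for every $k$, a contradiction.

Each $\omega_c$ takes the value $0$ on $\partial$, and $dx$ takes the value $1$. Thus $dx$ and the $\omega_{c_i}$ are jointly independent. Choose a linear functional on $\Omega_{\mathbb R/C}$ with $dx\mapsto0$ and $\omega_{c_i}\mapsto\chi(c_i)$. The corresponding derivation is $D$. □

### A.2. Transseries

We recall the field of logarithm-free transseries (Aschenbrenner et al., 2017, Appendix A). All series below have reverse well-ordered support and are ordered by the sign of their leading coefficient.

Let $E_0$ be the field of series $\sum_{\alpha\in\mathbb R}c_\alpha X^\alpha$ with real coefficients. Let $A_0$ and $M_0$ consist of the series supported on $\alpha>0$ and on $\alpha<0$, respectively. Inductively, $E_{m+1}$ is the field of formal series
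$$\sum_{a\in A_m}f_a\,e^a,\qquad f_a\in E_m,$$
and $A_{m+1}$ and $M_{m+1}$ consist of those supported on $a>0$ and on $a<0$.

Put $E=\bigcup_mE_m$. Each $y\in E$ has a unique expression
$$y=\sum_m a_m+c+\sum_m\epsilon_m,\qquad a_m\in A_m,\quad c\in\mathbb R,\quad\epsilon_m\in M_m, \tag{3}$$
with finitely many nonzero terms. Its exponential is
$$e^y=\prod_m e^{a_m}\cdot e^c\cdot\prod_m\sum_{n\ge0}\frac{\epsilon_m^n}{n!}. \tag{4}$$
The infinitesimals of $E$ form the space $\mathfrak m=\bigoplus_mM_m$.

**Fact 4** (van den Dries et al., 1997; Aschenbrenner et al., 2017). The field $E$ is real closed and closed under the exponential. It is contained in the field $\mathbb T$ of all logarithmic-exponential transseries, which is an elementary extension of $\mathbb R_{\exp}$. Every finite subset of $\mathbb T$ is carried into $E$ by an automorphism of the ordered exponential field $\mathbb T$ that fixes $\mathbb R$, namely substitution of an iterated exponential of $X$ for $X$.

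For a subfield $C\subset\mathbb R$, let $K_0\subset E_0$ consist of the series with coefficients in $C$. Let $K_{m+1}\subset E_{m+1}$ consist of the series with coefficients in $K_m$ and support in $A_m\cap K_m$. Then $K_C=\bigcup_mK_m$ is a subfield of $E$.

The next fact is known, and we give a proof for completeness.

**Lemma 7.** *Each element of $E$ lies in $K_C$ for some countable field $C$.*

*Proof.* Call an ordered set short if it has no strictly monotone sequence indexed by $\omega_1$. In a short set, every monotone $\omega_1$-sequence is eventually constant. The reals are short.

We show that a field of series with short coefficient field and short exponent group is short. Suppose $(f_\alpha)_{\alpha<\omega_1}$ is strictly increasing. For fixed $\alpha$, the leading exponent of $f_\beta-f_\alpha$ is nondecreasing in $\beta>\alpha$, so it stabilizes at some $\gamma_\alpha$. The $\gamma_\alpha$ are nonincreasing, so they equal a fixed $\gamma$ for all $\alpha\ge\alpha_0$. The coefficient at $\gamma$ of $f_\alpha-f_{\alpha_0}$ is then nondecreasing and not eventually constant, a contradiction. Decreasing sequences are handled by negation.

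By induction every $E_m$ is short, so all supports are countable. A second induction on $m$ proves the lemma. □

## B. Proof of Theorem 1

### B.1. The generic weights

Put $\sigma(t,s)=\rho(t,e^{h(t)+s})$ and $\tau(t)=\partial_s\sigma(t,0)$. The function $\sigma(t,s)$ is analytic near $\mathbb R\times\{0\}$.

The function $\tau$ is not constant. Indeed, $e^h$ is transcendental over $\mathbb R(t)$, so $\tau\equiv c$ would give the identity $\partial_Y\rho(t,Y)=c/Y$. A derivative of a rational function has no simple pole, so $c=0$. Then $\rho$ would not depend on $Y$. We can therefore fix a real number $t_*$ with
$$\tau(t_*)\,\tau'(t_*)\,h'(t_*)\ne0 .$$

Perturb the ResNet by replacing $\sigma(p_u)$ in (1) with $\sigma(p_u,s_u)$, and put $a_u=h(p_u)$. The quantities $a_u$ and $R$ are now functions of $(\theta,x,s)$. We write $\nabla_\xi=\sum_u\xi_u\,\partial/\partial s_u$ and $\nabla_u=\partial/\partial s_u$.

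**Lemma 8.** *For almost every $\theta\in\mathbb R^{\mathcal S}$, the following hold at $s=0$ for almost every $x$.*

*(G1) For every nonzero $\mu\in\mathbb Q^{NL}$, we have $\sum_u\mu_u\,\partial a_u/\partial x_1\ne0$.*

*(G2) For every nonzero $\xi\in\mathbb Q^{NL}$, we have $\nabla_\xi R\ne0$. If $\mu,\xi\in\mathbb Q^{NL}$ and $\mu_u\xi_{u'}\ne0$ for some $u'$ in an earlier block than $u$, then $\nabla_\xi\sum_u\mu_ua_u\ne0$.*

*(G3) Let $u_1,\dots,u_k$ lie in blocks at most $b$ and have distinct values $j(u_i)$. Let $u'_1,\dots,u'_k$ lie in blocks after $b$, with $j(u'_i)=j(u_i)$. Let $u^*$ lie in a later block than all the $u'_i$. If $\xi^1,\dots,\xi^k\in\mathbb Q^{NL}$ satisfy $\xi^{i'}_{u_i}=\delta_{ii'}$, then the matrix*
$$\big(\nabla_{u'_i}\nabla_{\xi^{i'}}\,a_{u^*}\big)_{i,i'\le k}$$
*is invertible.*

*Proof.* There are countably many conditions, and each asserts that an analytic function of $(\theta,x)\in\mathbb R^{\mathcal S}\times\mathbb R^d$ is nonzero. By Fubini's theorem, it suffices to show that none of these functions vanishes identically.

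In each specialization below, the weights not mentioned are zero. The biases $\beta_u$ are chosen so that all $p_u$ equal $t_*$ at $x=0$ and $s=0$. Only positions of the cyclic pattern are used. Let $\mathbf e_0,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^Q$.

For (G1), choose $u$ with $\mu_u\ne0$, and take $\mathcal A(x)=x_1\mathbf e_0$ and $w_u=\mathbf e_0$. The expression equals $\mu_uh'(t_*)$.

For the first part of (G2), choose $u'$ with $\xi_{u'}\ne0$, and take $v_{u'}=\mathbf e_0$ and $\mathcal L(z)=z_0$. This gives $\xi_{u'}\tau(t_*)$. For the second part, take $v_{u'}=w_u=\mathbf e_0$. This gives $\mu_u\xi_{u'}h'(t_*)\tau(t_*)$.

For (G3), take
$$v_{u_i}=\kappa\,\mathbf e_{j(u_i)},\qquad w_{u'_i}=\mathbf e_{j(u_i)},\qquad v_{u'_i}=\eta\,\mathbf e_0,\qquad w_{u^*}=\mathbf e_0 .$$
Then
$$p_{u'_i}=t_*+\kappa\big(\sigma(t_*,s_{u_i})-\sigma(t_*)\big),\qquad p_{u^*}=t_*+\eta\sum_i\big(\sigma(p_{u'_i},s_{u'_i})-\sigma(t_*)\big).$$
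The $(i,i')$ entry of the matrix is
$$\eta\,h'(t_*)\Big(\kappa\,\tau(t_*)\tau'(t_*)\,\delta_{ii'}+\partial_s^2\sigma(t_*,0)\,\xi^{i'}_{u'_i}\Big)+\mathcal O_\kappa(\eta^2).$$
The matrix is invertible if we first take $\kappa$ large and then $\eta\ne0$ small. □

Fix such a $\theta$, and fix a layered program that reaches $R=R_\theta$.

### B.2. A program with infinitesimal error

Take a sequence of parameters along which the $L^1$ error tends to zero. Along a subsequence, the error tends to zero on almost every line parallel to the $x_1$-axis. Fix such a line on which (G1)–(G3) hold almost everywhere. From now on $x_2,\dots,x_d$ are constants, and $x$ denotes $x_1$.

By Fact 1, the sets
$$\{x\in[0,1]:|\Phi_\varphi(x)-R(x)|\le\delta\}$$
have at most $n$ components, where $n$ does not depend on $\varphi$ or $\delta$. If the $L^1$ error is at most $\delta/2$, the set has measure at least $1/2$. It then contains one of the $8n$ intervals $[i/8n,(i+1)/8n]$. One of these intervals, say $I$, occurs for arbitrarily small $\delta$. Hence
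$$\forall\delta>0\ \ \exists\varphi\ \ \forall x\in I:\quad|\Phi_\varphi(x)-R(x)|\le\delta .$$

This is a first-order sentence of $\mathbb R_{\exp}$, so it holds in $\mathbb T$. Take $\delta$ infinitesimal and apply the automorphism of Fact 4. We obtain a parameter vector $\varphi$ with entries in $E$ such that
$$\Phi_\varphi(x)-R(x)\in\mathfrak m\qquad\text{for every real }x\in I. \tag{5}$$
All intermediate values of the program lie in $E$, since $E$ is real closed and closed under the exponential.

By Lemma 7, choose a countable field $C_0$ such that the entries of $\varphi$ lie in $K_{C_0}$. Enlarge it to contain $\theta$, the constants $x_2,\dots,x_d$, and the finitely many real coefficients defining $\rho$, $h$, $H_t$ and $G_t$.

Fix $x\in I$ at which (G1)–(G3) hold and Fact 2 applies. Let $\partial$ be the resulting derivation, and put $C=\ker\partial$ and $K=K_C$. All quantities are henceforth evaluated at this $x$. The $a_u$, taken at $s=0$, are real numbers. Each output of a map $H_t$ or $G_t$ is algebraic over the field generated by $K(x)$ and the arguments of that map.

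### B.3. Perturbing the exponential

Define the $\mathbb Q$-subspace
$$\mathcal N=C+\mathfrak m+\sum_m(A_m\cap K_m)\subset E,$$
and write $[y]$ for the class of $y$ in $E/\mathcal N$. A **test** is a $\mathbb Q$-linear map $\chi:E\to\mathbb Q$ that vanishes on $\mathcal N$. We also regard it as a functional on $E/\mathcal N$.

By (3), $\mathcal N\cap\mathbb R=C$. The derivation $\partial$ acts on the $a_u$ as $\partial/\partial x_1$. Thus (G1) implies that
$$[a_1],\dots,[a_{NL}]\ \text{ are linearly independent over }\mathbb Q. \tag{6}$$

**Lemma 9.** *For each test $\chi$ there is a derivation $D_\chi$ of $E$ with the following properties.*

*(a) It vanishes on $K(x)$, maps $\mathbb R$ into $\mathbb R$, and maps $\mathcal N$ into $\mathfrak m$.*

*(b) $D_\chi e^y=e^y\big(D_\chi y+\chi(y)\big)$ for all $y\in E$.*

*(c) Let $\psi$ be another test, and put $\xi=(\chi(a_u))_u$ and $\zeta=(\psi(a_u))_u$. If $F$ is $R$ or one of the $a_u$, then*
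$$D_\chi F=\nabla_\xi F|_{s=0},\qquad D_\psi D_\chi F=\nabla_\zeta\nabla_\xi F|_{s=0}.$$

*Proof.* Apply Lemma 6 to $\chi|_{\mathbb R}$, and extend the resulting derivation $D$ to $E_0$ coefficientwise. Extend it from $E_m$ to $E_{m+1}$ by
$$D\sum_af_ae^a=\sum_a\Big(Df_a+f_a\big(Da+\chi(a)\big)\Big)e^a. \tag{7}$$
The right side is a valid series, because its coefficients lie in $E_m$ and its support has not grown. The map $a\mapsto Da+\chi(a)$ is additive, and each coefficient of a product is a finite sum. So (7) defines a derivation. Let $D_\chi$ be the resulting derivation of $E$.

Since supports do not grow, $D_\chi M_m\subset M_m$ for all $m$. Since $\chi$ vanishes on $A_m\cap K_m$, induction shows that $D_\chi$ vanishes on $K$. This proves (a).

For (b), it suffices to check each factor in (4). The factors $e^{a_m}$ are covered by (7), and $e^c$ by Lemma 6. For $\epsilon\in M_m$, each coefficient of $\sum\epsilon^n/n!$ receives finitely many contributions, so we may differentiate term by term. This gives $D_\chi e^\epsilon=e^\epsilon D_\chi\epsilon$, as required since $\chi(\epsilon)=0$.

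For (c), let $\mathcal R$ be the ring of germs at $s=0$ generated by $C(x)$ and the functions $e^{a_u(s)+s_u}$, with the germs that do not vanish at $0$ inverted. It contains $R$ and the $a_u$, and it is closed under $\nabla_\xi$. Consider the two maps
$$F\mapsto D_\chi(F(0)),\qquad F\mapsto(\nabla_\xi F)(0).$$
Both obey the product rule and vanish on $C(x)$. The germ $a_u$ is rational in the generators from earlier blocks. By (b) and induction on the block, the two maps agree on every generator $e^{a_u(s)+s_u}$. They therefore agree on $\mathcal R$. Applying this first to $F$, and then with $\psi$ to $\nabla_\xi F$, proves (c). □

We will also use a standard fact. Suppose $y$ is algebraic over $K(x,y^{(1)},\dots,y^{(n)})$. Differentiating its minimal polynomial gives coefficients $\gamma_i\in K(x,y^{(1)},\dots,y^{(n)},y)$ such that
$$Dy=\sum_i\gamma_i\,Dy^{(i)}\qquad\text{for every derivation }D\text{ vanishing on }K(x). \tag{8}$$

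### B.4. The program acquires the blocks in order

Let $\Lambda_{l,t}\subset E/\mathcal N$ be the $\mathbb Q$-span of the classes of the exponents in layers $l+1,\dots,t$. Put $\Lambda_t=\Lambda_{0,t}$. Lemma 9(b), equation (8) and induction on the layer give the following statement.

(∗) If a test $\chi$ vanishes on $\Lambda_t$, then $D_\chi$ annihilates all exponents, exponentials and states of layers at most $t$. It also annihilates the exponents of layer $t+1$ or, if $t=L'$, the output.

**Lemma 10.** *All the $[a_u]$ lie in $\Lambda_{L'}$. For $1\le b\le L$, let $t_b$ be the least $t$ such that $\Lambda_t$ contains a class $[\sum_u\mu_ua_u]$ with $\mu\in\mathbb Q^{NL}$ nonzero somewhere in blocks $b,\dots,L$. Then $\Lambda_{t_b-1}$ contains $[a_u]$ for every $u$ in a block before $b$. In particular,*
$$1\le t_1<t_2<\dots<t_L\le L'.$$

*Proof.* Let $\chi$ vanish on $\Lambda_{L'}$. By (∗), (5) and Lemma 9(a), $D_\chi R$ is both infinitesimal and real, so it is zero. By Lemma 9(c) and (G2), $\chi(a_u)=0$ for every $u$. This holds for all tests vanishing on $\Lambda_{L'}$, so every $[a_u]$ lies in $\Lambda_{L'}$. Thus $t_b$ exists, and $t_b\ge1$ by (6).

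Take $\mu$ as in the definition of $t_b$. Then $\sum\mu_ua_u$ is a rational combination of exponents from layers at most $t_b$, plus an element of $\mathcal N$. Let $\chi$ vanish on $\Lambda_{t_b-1}$. By (∗), the real number $D_\chi\sum\mu_ua_u$ is infinitesimal, hence zero. By (G2), $\chi(a_u)=0$ for every $u$ in a block before $b$. These $[a_u]$ therefore lie in $\Lambda_{t_b-1}$. For $b\ge2$ this gives $t_{b-1}\le t_b-1$. □

### B.5. A small layer forces recomputation

Put $m=r+2$ from now on.

**Lemma 11.** *For $1\le b\le L-m$,*
$$\sum_{t_b<t<t_{b+m}}k_t\ \ge\ (q-n_{t_b})\,\lfloor b/r\rfloor .$$

*Proof.* Put $l=t_b$ and $l'=t_{b+m}-1$, and let $S$ be the sum on the left. Then $\dim\Lambda_{l,l'}\le S$.

*Step 1: Tests invisible to layers $l+1,\dots,l'$.* By (6), the space
$$U=\{(\chi(a_u))_u:\ \chi\text{ is a test vanishing on }\Lambda_{l,l'}\}$$
has codimension at most $S$ in $\mathbb Q^{NL}$. Its projection to the first $Nb$ coordinates has dimension at least $Nb-S$. So there is a set $J\subset\{1,\dots,Nb\}$, omitting at most $S$ elements, such that $U$ projects onto $\mathbb Q^J$.

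Let $k$ be the number of values taken by $j(\cdot)$ on $J$. Each of the $q$ possible values occurs at least $\lfloor Nb/q\rfloor\ge\lfloor b/r\rfloor$ times in $\{1,\dots,Nb\}$. Hence
$$S\ge(q-k)\lfloor b/r\rfloor .$$
It remains to prove that $k\le n_l$.

Choose $u_1,\dots,u_k\in J$ with distinct values $j(u_i)$. Choose tests $\chi_1,\dots,\chi_k$ that vanish on $\Lambda_{l,l'}$ and satisfy $\chi_{i'}(a_{u_i})=\delta_{ii'}$.

*Step 2: Tests invisible to layers $1,\dots,l$.* Blocks $b+1,\dots,b+r$ contain at least $q$ consecutive neurons. Choose $u'_i$ among them with $j(u'_i)=j(u_i)$.

Since $l<t_{b+1}$, every combination of the $[a_u]$ that lies in $\Lambda_l$ is supported on blocks at most $b$. So there are tests $\psi_i$ that vanish on $\Lambda_l$, take the value $1$ at $a_{u'_i}$, and vanish at all other $a_u$.

Choose $u^*$ in block $b+r+1$. By (G3) and Lemma 9(c), the real matrix
$$\mathsf H=\big(D_{\psi_i}D_{\chi_{i'}}a_{u^*}\big)_{i,i'\le k}$$
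is invertible.

*Step 3: The interaction passes through layer $l$.* By Lemma 10, $[a_{u^*}]\in\Lambda_{l'}$. Write
$$a_{u^*}=Y_{\rm early}+Y_{\rm late}+\nu,\qquad\nu\in\mathcal N,$$
where $Y_{\rm early}$ and $Y_{\rm late}$ are rational combinations of exponents from layers $1,\dots,l$ and $l+1,\dots,l'$, respectively.

Let $\mathbb F$ be the field generated over $K(x)$ by all exponents, exponentials and states of layers at most $l$. By Lemma 9(b), equation (8) and induction, each $D_{\chi_{i'}}$ maps $\mathbb F$ into itself. By (∗), each $D_{\psi_i}$ vanishes on $\mathbb F$. Thus $D_{\psi_i}D_{\chi_{i'}}$ annihilates $Y_{\rm early}$ and every coordinate $y_{l,\alpha}$ of the state $y_l$.

The tests $\chi_{i'}$ vanish on the exponents of layers $l+1,\dots,l'$. The ordinary chain rule therefore holds for $D_{\chi_{i'}}$ at every exponential in these layers. Together with (8), this gives elements $\gamma_\alpha\in E$, independent of $i'$, such that
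$$D_{\chi_{i'}}Y_{\rm late}=\sum_{\alpha=1}^{n_l}\gamma_\alpha\,D_{\chi_{i'}}y_{l,\alpha}.$$
Applying $D_{\psi_i}$, we obtain
$$D_{\psi_i}D_{\chi_{i'}}(a_{u^*}-\nu)=\sum_{\alpha=1}^{n_l}\big(D_{\psi_i}\gamma_\alpha\big)\big(D_{\chi_{i'}}y_{l,\alpha}\big).$$
The matrix on the right has rank at most $n_l$ over $E$. By Lemma 9(a), the matrix on the left differs from $\mathsf H$ by infinitesimals. Its determinant is therefore a nonzero real number plus an infinitesimal, so it has rank $k$. Hence $k\le n_l$. □

### B.6. Counting

*Proof of Theorem 1.* (i) Lemma 10 gives $L'\ge L$. Together with (6), it gives $\sum_tk_t\ge\dim\Lambda_{L'}\ge NL$.

(ii) We may assume $L>64r^2$, since otherwise the bound is not positive. For $b<L$ put
$$c_b=\sum_{t_b\le t<t_{b+1}}\max\{n_t,k_t\}\ \ge\ n_{t_b}.$$
Let $M=\lceil\sqrt L\rceil$, $b_0=rM$ and $\gamma=q(1-m/M)$. Since $m\le3r$, we have $\gamma>0$ and $b_0\le L-m$.

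Let $b_0\le b\le L-m$. If $c_b<\gamma$, then Lemma 11 gives
$$c_b+\dots+c_{b+m-1}\ge(q-\gamma)M=qm\ge\gamma m .$$
So each such $b$ starts a run, of length $1$ or $m$, on which the average of the $c$'s is at least $\gamma$. Starting at $b_0$ and taking these runs consecutively covers $\{b_0,\dots,L-m\}$ by disjoint runs. Therefore
$$\sum_t\max\{n_t,k_t\}\ge\gamma(L-m-b_0)\ge q\Big(L-m-b_0-\frac{mL}{M}\Big).$$
Finally, $m+b_0+mL/M\le4r+4r\sqrt L\le8r\sqrt L$.

(iii) We may assume $Q'<q$. Apply Lemma 11 at $b=\lceil L/2\rceil+im$ for each $i\ge0$ with $b\le L-m$. The corresponding ranges of layers are disjoint. There are $\lfloor L/2m\rfloor\ge L/12r$ of them, and each contains at least $(q-Q')\lfloor L/2r\rfloor\ge(q-Q')L/4r$ exponentials. Multiplying gives the claim. □

## C. Proofs of Corollary 2, Proposition 3, and Theorems 4 and 5

*Proof of Corollary 2.* There are finitely many FNN architectures with fewer than $B$ neurons, counting the one with no hidden layer. Each is a layered program with $k_t=n_t$, and by Theorem 1 none reaches $R_\theta$. Choose $\varepsilon(\theta)>0$ below all their infimal errors.

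Given any FNN, repeatedly delete neurons that have no nonzero outgoing weight. If a layer becomes empty, the function is constant and needs no hidden layer. The function is unchanged, and the number of remaining neurons is at most the original number of tunable weights. The bound on weights follows. □

*Proof of Proposition 3.* Choose $c$ with $\sigma'(c)\ne0$. As $\delta\to0$,
$$\frac{\sigma(c+\delta y)-\sigma(c)}{\delta\,\sigma'(c)}\longrightarrow y$$
uniformly on bounded sets.

Let layer $b$ contain the $N$ neurons of block $b$ and the $Q$ neurons $\sigma(c+\delta z_j^{[b-1]})$. In the update (1), replace the identity term $z^{[b-1]}$ by the above quotients. Then $z^{[b]}$ is an affine function of layer $b$, so we obtain an FNN of depth $L$ and width $Q+N$. By induction on $b$, it converges uniformly to $R$.

For fixed $N$, the number of nonzero entries in each of its affine maps is $\mathcal O(Q)$ plus a constant multiple of the number of weights in the adjacent parts of the ResNet. Summing gives $\mathcal O(W+QL)$. □

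*Proof of Theorem 4.* If $L\ge256r^2$, then $L-8r\sqrt L\ge L/2$. Since $Q-1\ge Q/2$,
$$B\ge L\max\{N,Q/4\}\ge(Q+N)L/5 .$$
If $Q\to\infty$ and $L/Q^2\to\infty$, then $r\le Q$ gives $B\ge(1-o(1))QL$. All the assertions now follow from Corollary 2 and Proposition 3. □

*Proof of Theorem 5.* Call a ResNet $R\in\mathcal{RN}(Q,1,L)$ hard if $Q\ge2$, $L=256Q^2$, it has at most $W_R=6L$ tunable weights, and it satisfies the conclusion of Corollary 2. Let $\varepsilon_R\le1/W_R$ be a threshold for which that conclusion holds. For a hard ResNet,
$$B\ge QL/4=L^{3/2}/64\ge W_R^{3/2}/1000 .$$

For each $k$, the hard ResNets with $W_R\ge k$ are dense in $C([0,1]^d)$. Indeed, networks with one hidden layer are dense because $\sigma$ is not a polynomial (Leshno et al., 1993). Each of them is a ResNet with one neuron per block, which keeps $x$ in $d$ coordinates and accumulates the output in another. Pad it with zero weights to $\mathcal{RN}(Q,1,256Q^2)$, and let $\mathcal S$ be the union of its support with the cyclic pattern. For large $Q$ we have $|\mathcal S|\le6L$ and $6L\ge k$. By Corollary 2, an arbitrarily small perturbation within $\mathbb R^{\mathcal S}$ makes it hard.

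Hence each set
$$\mathcal G_k=\bigcup_{R\text{ hard},\ W_R\ge k}\{f:\|f-R\|_\infty<\varepsilon_R/2\}$$
is open and dense. By Baire's theorem, $\bigcap_k\mathcal G_k$ is a dense $G_\delta$.

Let $f$ belong to this intersection. For each $k$ choose a hard $R$ that witnesses $f\in\mathcal G_k$, and put $W_k=W_R$ and $\varepsilon_k=\varepsilon_R/2$. Then (i) holds by construction. An FNN within $\varepsilon_k$ of $f$ in $L^1$ is within $\varepsilon_R$ of $R$, which gives (ii). □
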